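\documentclass[12pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}

\title{A Short Proof of WEF1+fPO for Two Agents\\ with Additive Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garg and Sharma proved that two agents with additive valuations and arbitrary positive
entitlements can divide indivisible mixed manna, in polynomial time, so that the result is
weighted envy-free up to one item (WEF1) and fractionally Pareto optimal (fPO).
We give a short, self-contained proof of this theorem.
Two runs of the fractional knapsack algorithm produce a fair and efficient allocation
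that splits at most one item. When that item is set aside, some agent has no envy,
and we let the other agent decide who gets it.
For $m$ items, this takes $O(m \log m)$ operations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a partnership is dissolved, the partners have to divide its assets and its obligations.
They may disagree about which is which: one may be glad to keep a client
whom the other finds burdensome. Such a collection of items is called \emph{mixed manna}.
The partners may also hold different stakes, i.e., they may have \emph{unequal entitlements}.

If the items are indivisible, envy can be unavoidable.
One therefore asks for \emph{weighted envy-freeness up to one item} (WEF1):
agents compare bundles by value per unit of entitlement,
and any envy must vanish once a suitable item is deleted.
One also wants \emph{fractional Pareto optimality} (fPO): no redistribution,
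even one that cuts items, should help an agent without hurting another.

Garg and Sharma \cite[Theorem 14]{gs} showed that for two agents with additive valuations,
both properties can be achieved together in polynomial time.
They set up Fisher markets for mixed manna and analyze a local search that alternates
between changing prices and transferring items.
We show that the theorem follows from rounding a single item.

\subsection{Our Results}

In Section~\ref{sec:main}, we reprove their theorem with a different algorithm.
For two agents with positive entitlements and additive valuations of arbitrary sign,
it finds a WEF1+fPO allocation of $m$ items using $O(m \log m)$
arithmetic operations and comparisons (Theorem~\ref{thm:main}).

The proof in \cite{gs} goes through nine lemmas, and through the notions of
market equilibrium, price envy, and transferability.
Ours consists of the textbook greedy rule for fractional knapsack,
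two lemmas of a few lines each, and a rounding step.
It needs no market and no local search, and its analysis of fairness
treats goods, chores, and zero-valued items alike.

\subsection{Related Work}

Table~\ref{table:known} lists the closest two-agent results.
Chakraborty et al.\ \cite{cisz} and Aziz et al.\ \cite{aciw} adapt the adjusted winner
procedure of Brams and Taylor \cite{bt}, which, like the knapsack rule,
sorts items by the ratio of the two agents' values.
The former result allows unequal entitlements but only goods,
and the latter allows mixed manna but only equal entitlements.
The only earlier proof we know that allows both is the one in \cite{gs}.

\begin{table}[htb]
\centering
\caption{Polynomial-time algorithms for two agents with additive valuations.}
\label{table:known}
\vspace{0.5em}
\begin{tabular}{cccl}
\toprule
stated guarantee & items & entitlements & technique
\\ \midrule
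   WEF1+PO & goods & any & adjusted winner \cite{cisz}
\\ WEF1+PO & chores & any & reduction to goods \cite{wzz}
\\ EF1+PO & mixed & equal & adjusted winner \cite{aciw}
\\ WEF1+fPO & mixed & any & market equilibrium \cite{gs}
\\ \midrule
   WEF1+fPO & mixed & any & rounding one item (Theorem~\ref{thm:main})
\\ \bottomrule
\end{tabular}
\end{table}

Our plan is borrowed from Aziz, Moulin, and Sandomirskiy \cite{ams}.
They improve the proportional split to an fPO allocation with few split items, and then round it.
For any number of agents, this gives fPO together with weighted proportionality
up to one item (WPROP1), which does not imply WEF1.
Their first step rests on work of Sandomirskiy and Segal-Halevi \cite[Lemma 2.5]{ss},
and our Lemma~\ref{lem:frac} is an easy two-agent version of that step.

Lemma~\ref{lem:trade} is a weighted form of the classical observation that
two agents cannot envy each other in an efficient allocation \cite{varian}.
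Comparing the two bundles with one boundary item left out is also part of the
analyses in \cite{cisz,aciw,gs}.
What we add is the rounding rule, which joins these ideas to give WEF1.

For any number of agents with additive valuations, \cite{gs} also achieves
a weaker notion, weighted envy-freeness up to one transfer (WEF1T).
We do not revisit that result. It has since been strengthened to WEF1 by
Teh \cite{teh} and by Lin et al.\ \cite{lltz}, and the latter also prove that
WEF1T+fPO allocations exist. Neither of these guarantees implies Theorem~\ref{thm:main}.

\section{Preliminaries}

\subsection{Fair Division Instances}

There are two agents, 1 and 2, and a set $M$ of $m$ items.
Whenever $i$ is an agent, $j$ denotes the other one.
Agent $i$ has an entitlement $w_i > 0$ and a value $v_i(t) \in \mathbb{R}$ for each item $t$.
Only the ratio of the entitlements matters, so we scale them to get $w_1 + w_2 = 1$.
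Valuations are additive: $v_i(S) := \sum_{t \in S} v_i(t)$ for $S \subseteq M$,
and $v_i(z) := \sum_{t \in M} v_i(t) z_t$ for $z \in [0,1]^M$.

A \emph{fractional allocation} is a pair $x = (x_1, x_2)$ of vectors in $[0,1]^M$
with $x_{1,t} + x_{2,t} = 1$ for all $t \in M$.
It \emph{splits} item $t$ if $0 < x_{1,t} < 1$.
An \emph{allocation} is a partition $A = (A_1, A_2)$ of $M$,
which we identify with a fractional allocation that splits nothing.

\subsection{Fairness}

\begin{definition}[WEF1]
Let $B = (B_1, B_2)$ be a pair of disjoint subsets of $M$.
Agent $i$ is \emph{envious} in $B$ if $v_i(B_i)/w_i < v_i(B_j)/w_j$.
An allocation $A$ is \emph{WEF1} if for each agent who is envious in $A$,
there is an item $t$ such that she is not envious in
$(A_1 \setminus \{t\}, A_2 \setminus \{t\})$.
\end{definition}

The deleted item may lie in either bundle, so this is the definition used in \cite{gs}.
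In an allocation $A$, we have $v_i(A_j) = v_i(M) - v_i(A_i)$, and so
\begin{equation}
\label{eq:share}
i \textrm{ is not envious in } A \iff v_i(A_i) \ge w_i v_i(M).
\end{equation}

\subsection{Efficiency}

\begin{definition}[fPO]
For fractional allocations $x$ and $y$, we say that $y$ \emph{dominates} $x$
if $v_i(y_i) \ge v_i(x_i)$ for both agents $i$, with at least one inequality strict.
If no fractional allocation dominates $x$, then $x$ is \emph{fPO}.
\end{definition}

Pareto optimality (PO) is the weaker requirement in which $y$ may not split items.

\section{WEF1+fPO Allocation Using Fractional Knapsack}
\label{sec:main}

We first recall the greedy rule for fractional knapsack.
We then state our algorithm and prove it correct.

\subsection{Fractional Knapsack}

The following is standard. We include the proof because our coefficients can have either sign.

\begin{lemma}[Dantzig \cite{dantzig}]
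\label{lem:knapsack}
Let $a, c \in \mathbb{R}^M$ and $b \in \mathbb{R}$.
If the program $\max\{c \cdot z : z \in [0,1]^M,\ a \cdot z \le b\}$ is feasible,
then an optimal solution with at most one fractional coordinate
can be found in $O(m \log m)$ operations.
\end{lemma}
\begin{proof}
By substituting $1 - z_t$ for $z_t$ wherever $a_t < 0$, we may assume $a \ge 0$, and hence $b \ge 0$.
Start from $z = 0$. Raise the coordinates with $c_t > 0$ to 1 one at a time,
in non-increasing order of $c_t/a_t \in (0, \infty]$,
and stop if raising further would violate $a \cdot z \le b$.
If they all reach 1, then $z$ is clearly optimal.
Otherwise, let $\lambda$ be the ratio of the first one that does not.
Then $a \cdot z = b$ and $z$ maximizes $(c - \lambda a) \cdot z$ over $[0,1]^M$,
so every feasible $y$ satisfies $c \cdot (y - z) \le \lambda a \cdot (y - z) \le 0$.
\end{proof}

\subsection{Algorithm for Two Agents}

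Algorithm~\ref{algo} begins by dividing every item in proportion to the entitlements.
Each agent then gets one turn to make herself as well off as possible without hurting the other.
Finally, if an item is split, one of the agents decides who receives it.

\begin{algorithm}[htb]
\caption{Returns a WEF1+fPO allocation for two agents with additive valuations
$v_1, v_2$ and positive entitlements $w_1, w_2$ that sum to 1.}
\label{algo}
\begin{algorithmic}[1]
\State Set $x_{1,t} = w_1$ and $x_{2,t} = w_2$ for all $t \in M$.
\For{$i = 1, 2$}
    \State \label{line:turn}Using Lemma~\ref{lem:knapsack}, maximize $v_i(y_i)$
        over fractional allocations $y$ with $v_j(y_j) \ge v_j(x_j)$.
    \State Set $x = y$.
\EndFor
\State Let $B_k = \{t \in M : x_{k,t} = 1\}$ for $k = 1, 2$.
\State \textbf{if} $x$ splits no item \textbf{then} \Return $B$.
\State \label{line:pick}Let $t$ be the split item, and let $i$ be an agent who is not envious in $B$.
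\State \Return $B$ with $t$ added to $B_j$ if $v_j(t) \ge 0$, and to $B_i$ otherwise.
\end{algorithmic}
\end{algorithm}

In terms of $z = y_i$, line~\ref{line:turn} maximizes $v_i(z)$ subject to $v_j(z) \le v_j(x_i)$,
and $z = x_i$ is feasible. So Lemma~\ref{lem:knapsack} applies, and $y$ splits at most one item.
From now on, $x$ denotes the fractional allocation after both turns.

\begin{lemma}
\label{lem:frac}
$x$ is fPO, and $v_i(x_i) \ge w_i v_i(M)$ for both agents $i$.
\end{lemma}
\begin{proof}
Agent $i$'s value starts at $w_i v_i(M)$ and never decreases, which gives the inequality.
Suppose both agents weakly prefer a fractional allocation $y$ to $x$.
Since values never decrease, $y$ was feasible in both turns.
So each agent $i$ had value at least $v_i(y_i)$ after her own turn, and she still does in $x$.
Thus $y$ does not dominate $x$.
\end{proof}

\begin{lemma}
\label{lem:trade}
Some agent is not envious in $B$.
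\end{lemma}
\begin{proof}
Starting from $x$, let agent 1 hand over a $w_2$ fraction of each item in $B_1$,
in return for a $w_1$ fraction of each item in $B_2$.
Each agent $i$ gains $w_i v_i(B_j) - w_j v_i(B_i)$, which is positive if she is envious in $B$.
Since $x$ is fPO, the two gains cannot both be positive.
\end{proof}

\begin{theorem}
\label{thm:main}
For two agents with positive entitlements and additive valuations over mixed manna,
Algorithm~\ref{algo} returns a WEF1+fPO allocation.
It uses $O(m \log m)$ arithmetic operations and comparisons,
and runs in polynomial time on rational input.
\end{theorem}
\begin{proof}
If $x$ splits no item, then by Lemma~\ref{lem:frac} and \eqref{eq:share},
it is fPO and nobody is envious.
Otherwise, the agent $i$ in line~\ref{line:pick} exists by Lemma~\ref{lem:trade}.
Let $A$ be the output, and let $A'$ be obtained from $A$ by changing the owner of $t$. Then
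\[ x = \theta A + (1 - \theta) A' \quad \textrm{for some } \theta \in (0, 1). \]

\textbf{WEF1}: Deleting $t$ from $A$ leaves $B$, in which agent $i$ is not envious.
Item $t$ was rounded in agent $j$'s favor, so $v_j(A_j) \ge v_j(x_j) \ge w_j v_j(M)$.
By \eqref{eq:share}, $j$ is not envious in $A$.

\textbf{fPO}: If some $y$ dominated $A$, then $\theta y + (1 - \theta) A'$ would dominate $x$,
contrary to Lemma~\ref{lem:frac}.

\textbf{Running time}: The algorithm makes two calls to Lemma~\ref{lem:knapsack}
and $O(m)$ further operations. Every number it computes is obtained from the entitlements
and sums of item values by a constant number of arithmetic operations,
so it has polynomial bit length.
\end{proof}

The direction of rounding matters, even for identical goods.

\begin{example}
Let $w = (3/4, 1/4)$ and $M = \{g_1, g_2\}$, where both agents value each item at 1.
Then $x$ may give agent 1 all of $g_1$ and half of $g_2$.
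Rounding $g_2$ to agent 1 violates WEF1, since agent 2 gets nothing
and remains envious after either item is deleted.
In $B = (\{g_1\}, \emptyset)$, only agent 1 is free of envy,
so Algorithm~\ref{algo} gives $g_2$ to agent 2.
\end{example}

The algorithm of \cite{gs} also outputs equilibrium prices.
If these are wanted, they can be recovered from $A$.
By \cite[Lemma 2.3]{ss}, for every fPO allocation there are $\lambda_1, \lambda_2 > 0$
such that $\lambda_i v_i(t) \ge \lambda_j v_j(t)$ whenever agent $i$ holds item $t$.
Fixing $\lambda_1 = 1$, we find $\lambda_2 > 0$ by solving $m$ linear inequalities in one unknown.
The prices $p_t := \max_i \lambda_i v_i(t)$ then have the sign of $\max_i v_i(t)$
and satisfy $v_i(t) \le p_t/\lambda_i$, with equality for $t \in A_i$.
These are the equilibrium conditions of \cite{gs}.

\section{Conclusion and Open Problems}

For two agents with additive valuations, a WEF1+fPO allocation of mixed manna
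can be obtained by solving two fractional knapsack problems and rounding one item.

The theorem does not extend to more agents: Mackenzie and Suzuki \cite[Theorem 4.3]{ms}
give an additive instance with three equally entitled agents and four items
that has no EF1+fPO allocation.
We do not know whether WEF1 and the weaker property PO can always be combined
for three or more agents with additive valuations.
Teh \cite{teh} lists this as open even when the entitlements are equal.

\begin{thebibliography}{99}

\bibitem{aciw}
Haris Aziz, Ioannis Caragiannis, Ayumi Igarashi, and Toby Walsh.
Fair allocation of indivisible goods and chores.
\emph{Autonomous Agents and Multi-Agent Systems}, 36(1), 2022.

\bibitem{ams}
Haris Aziz, Herv\'e Moulin, and Fedor Sandomirskiy.
A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation.
\emph{Operations Research Letters}, 48(5):573--578, 2020.

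\bibitem{bt}
Steven J. Brams and Alan D. Taylor.
\emph{Fair Division: From Cake-Cutting to Dispute Resolution}.
Cambridge University Press, 1996.

\bibitem{cisz}
Mithun Chakraborty, Ayumi Igarashi, Warut Suksompong, and Yair Zick.
Weighted envy-freeness in indivisible item allocation.
\emph{ACM Transactions on Economics and Computation}, 9(3):18:1--18:39, 2021.

\bibitem{dantzig}
George B. Dantzig.
Discrete-variable extremum problems.
\emph{Operations Research}, 5(2), 1957.

\bibitem{gs}
Jugal Garg and Eklavya Sharma.
EF1 for mixed manna with unequal entitlements, 2024. arXiv:2410.12966.

\bibitem{lltz}
Zehan Lin, Shengxin Liu, Biaoshuai Tao, and Shengwei Zhou.
Almost envy-freeness for additive mixed manna with entitlements:
Deterministic and randomized guarantees, 2026. arXiv:2609.02724.

\bibitem{ms}
Simon Mackenzie and Mashbat Suzuki.
When one good is not enough: EF1 and Pareto optimality are not compatible
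for submodular valuations, 2026. arXiv:2607.17811.

\bibitem{ss}
Fedor Sandomirskiy and Erel Segal-Halevi.
Efficient fair division with minimal sharing.
\emph{Operations Research}, 70(3), 2022.
Lemma numbers refer to the September 2020 version of arXiv:1908.01669.

\bibitem{teh}
Nicholas Teh.
Weighted fair division of indivisible mixed manna, 2026. arXiv:2609.01580.

\bibitem{varian}
Hal R. Varian.
Equity, envy, and efficiency.
\emph{Journal of Economic Theory}, 9(1):63--91, 1974.

\bibitem{wzz}
Xiaowei Wu, Cong Zhang, and Shengwei Zhou.
Weighted EF1 allocations for indivisible chores, 2023. arXiv:2301.08090.

\end{thebibliography}

\end{document}
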